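# Self-Prompting In-context Generators Have an Integer Drift Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with a fixed prompt length can produce a long sequence by appending each output to its prompt and discarding the oldest example. The demonstrations are then soon gone, and the task survives only through the generator's own samples. We determine how fast it is lost for the Hölder latent-task class of Fu et al. (2026), with latent dimension $d_\theta$ and latent smoothness $\beta_\theta$. With prompt length $n$, the worst-case squared Hellinger error of the posterior predictive after $k=n^{1+\gamma}$ outputs, $0<\gamma<1$, is
$$\Bigl(\Bigl\lfloor \frac{d_\theta}{\beta_\theta\gamma}\Bigr\rfloor+o(1)\Bigr)\frac{k}{n^2},$$
whenever the ratio inside the floor is not an integer. Thus the drift constant is an integer-valued staircase, although the class contains fractal task families. The main step is a bias–variance theorem showing that the fractional part of a dimension contributes no leading-order variance. We also find the sharp total-variation rate for every $k$. Neither result can be improved by decoding the final prompt differently, and both apply to accurately pretrained Diffusion Transformers for $k\le n^2$.

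## 1 Introduction

Fu et al. (2026) study generation from $n$ demonstrations of an unobserved task. They show that a Diffusion Transformer (DiT) can learn the posterior predictive distribution, and that this distribution attains the minimax total-variation (TV) error $\sqrt{\log n/n}$ over a Hölder class of task families. Their network is built for one prompt length, and their guarantee concerns one output.

Suppose such a network is to continue the sequence, with each output conditioned on its predecessors. Because the prompt length is fixed, the natural procedure is to slide the window. For the exact posterior predictive, every window then has the same law as a pretraining prompt, so there is no distribution shift. Nevertheless, the task suggested by the window moves away from the user's task. *How far has it moved after $k$ outputs?*

In a regular model with $D$ parameters, one expects a random walk with squared displacement of order $Dk/n^2$. The class of Fu et al. has no such $D$. Its priors may be singular, its families may fold, and its covering exponent $b=d_\theta/\beta_\theta$ need not be an integer. Even one latent coordinate can imitate about $\log n$ parameters at the resolution of a single prompt. It is unclear how much of this complexity can contribute to drift.

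We answer this question as follows.

- **The drift constant is an integer.** At $k=n^{1+\gamma}$, the worst-case squared Hellinger error is asymptotic to $\lfloor b/\gamma\rfloor k/n^2$, away from the jumps of the floor.
- **A small bias removes fractional dimension.** From $s$ examples, allowing squared error $s^{\kappa-1}$ reduces the necessary variance to that of a regular model with $\lfloor b/\kappa\rfloor$ parameters.
- **The logarithm fades during generation.** For all $k$, the worst-case TV error has order
$$r_{n,k}:=\min\left\{1,\sqrt{\frac{(n+k)\log n}{n^2\log(2+k/n)}}\right\}.$$
The task is therefore retained uniformly over the class exactly when $k=o(n^2)$.

Section 2 defines the process and the risks. Section 3 states the guarantees and explains the arguments. Section 4 discusses their scope. All proofs are in the appendices.

### 1.1 Related Work

*(A) Recursive generation.* Griffiths and Kalish (2007) relate iterated Bayesian learning to Gibbs sampling. Diaconis et al. (2008) analyze such chains for conjugate families. Drift under repeated refitting is studied by Shumailov et al. (2024) and, for exponential families, by Jangjoo et al. (2025). Predictive resampling with a growing context underlies martingale posteriors (Fong et al., 2023). We determine worst-case drift over a nonparametric class with arbitrary priors. The case $k=0$ of our TV rate is due to Fu et al.

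*(B) Displacement of Markov chains.* Ball (1992) shows that reversible chains move at most diffusively in Hilbert space. The sliding-window chain is not reversible, and we use instead a vector form of Gao's (2015) union bound for projections; see also O'Donnell and Venkateswaran (2021). We combine it with Hoeffding's (1948) decomposition and the resolvent method of Kipnis and Varadhan (1986). Our lower bound uses a lattice version of the integration by parts of Diaconis and Ylvisaker (1979).

*(C) Dimension of diffusions.* The closest precedent for integrality is the theory of martingale dimension (Hino, 2013). Eriksson-Bique and Murugan (2025) prove the energy image density conjecture and deduce bounds on martingale dimension from Hausdorff dimension. We need a quantitative analogue for finite chains that change with $n$, provided by Lemma B.1. Its proof follows the Alexandrov–Bakelman–Pucci idea of testing against a convex function, obtained by optimal transport as in Serre (2018).

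## 2 Self-Prompting Setup

### 2.1 Data-generating process

We use the sample-only model of Fu et al. A model $\mathcal M$ consists of positive densities $g_\theta$ on $\mathcal Z=[0,1]^{d_z}$, indexed by $\theta\in[0,1]^{d_\theta}$, and a Borel prior $\Pi$. In a *genuine episode*, $\Theta\sim\Pi$ and the examples are i.i.d. from $g_\Theta$. The posterior predictive $P(\cdot\mid w)$ given a tuple $w$ has density
$$p_w=\int g_\theta\,\Pi(d\theta\mid w).$$

**Definition 2.1 (Rollout).** Let $Q$ be a probability kernel from $\mathcal Z^n$ to $\mathcal Z$.

1. Draw $\Theta\sim\Pi$ and then $Z_1,\dots,Z_n$ independently from $g_\Theta$.
2. For $k=0,1,\dots$, set $W_k=(Z_{k+1},\dots,Z_{k+n})$ and draw $Z_{k+n+1}\sim Q(\cdot\mid W_k)$ with fresh randomness.

The rollout is *exact* when $Q=P$.

### 2.2 Generation and decoding risks

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, using any dominating measure. Then $h^2/2\le\mathrm{TV}\le h$. The generation risks after $k$ outputs are
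$$R_{n,k}(Q)=\mathbb E\,\mathrm{TV}\bigl(Q(\cdot\mid W_k),g_\Theta\bigr),\qquad S_{n,k}(Q)=\mathbb E\,h^2\bigl(Q(\cdot\mid W_k),g_\Theta\bigr).$$

The *decoding risks* $R^*_{n,k}$ and $S^*_{n,k}$ measure the information left in the window. To define them, generate $W_k$ by the exact rollout and minimize the respective expected loss over all kernels applied to $W_k$. These kernels may depend on $\mathcal M$ and $k$. In particular, $R^*_{n,k}\le R_{n,k}(P)$ and $S^*_{n,k}\le S_{n,k}(P)$.

## 3 Theoretical Guarantees

**Task-family assumptions.** We work with the nondegenerate class of Fu et al.

**Assumption 3.1.** Fix $\beta>0$, $L>1$, $\underline p\in(0,1)$, $\beta_\theta\in(0,1]$ and $H>0$. For all $\theta,\theta'$,
$$\|g_\theta\|_{C^\beta}\le L,\qquad g_\theta\ge\underline p,\qquad \|g_\theta-g_{\theta'}\|_\infty\le H\|\theta-\theta'\|_2^{\beta_\theta}.$$

Here the $C^\beta$ norm is the largest sup norm of the derivatives of order at most $\lceil\beta\rceil-1$, plus the largest Hölder seminorm at that order. Let $\mathfrak M$ be the class of these models, with arbitrary priors, and put
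$$b=d_\theta/\beta_\theta .$$
Suprema are over $\mathcal M\in\mathfrak M$. Implicit constants and $o(1)$ terms are uniform over $\mathfrak M$, and may depend on the class parameters and on fixed exponents.

### 3.1 The drift constant is an integer

**Theorem 3.1 (Exact drift).** Let $\gamma\in(0,1]$, and suppose $k=n^{1+\gamma+o(1)}$ and $k=o(n^2)$. Then
$$\lceil b/\gamma\rceil-1-o(1)\le\frac{n^2}{k}\sup S^*_{n,k}\le\frac{n^2}{k}\sup S_{n,k}(P)\le\lfloor b/\gamma\rfloor+o(1).$$
If $b/\gamma$ is not an integer, both normalized risks converge to $\lfloor b/\gamma\rfloor$.

For a single Lipschitz latent coordinate, $b=1$, the first steps of the staircase are:

| Fixed exponent $\log k/\log n$ | Worst-case squared Hellinger error |
|---|---|
| between $3/2$ and $2$ | $(1+o(1))\,k/n^2$ |
| between $4/3$ and $3/2$ | $(2+o(1))\,k/n^2$ |
| between $5/4$ and $4/3$ | $(3+o(1))\,k/n^2$ |

**Where the steps occur.** The rollout moves freely on a lattice of tasks whose mesh is somewhat finer than $n^{-1/2}$, and it travels a distance of order $\sqrt k/n$. A $D$-dimensional lattice with this mesh and range has about $n^{\gamma D/2}$ points. The class accommodates about $n^{b/2}$ points at that resolution, so $D<b/\gamma$ directions fit. The harder direction is to show that no family can exploit the remaining fraction of a dimension.

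### 3.2 A small bias removes fractional dimension

Let $\|\cdot\|$ be the norm of $\mathsf H=L^2(\mathcal Z)$, and put $\phi_\theta=2\sqrt{g_\theta}$. For a bounded symmetric estimator $f:\mathcal Z^s\to\mathsf H$ applied to a genuine episode, define
$$\rho(f)^2=\mathbb E\|f-\phi_\Theta\|^2,\qquad v(f)=\mathbb E\|f-\mathbb E[f\mid\Theta]\|^2 .$$
With this normalization, the efficient variance in a regular $D$-parameter model is $D/s$.

**Proposition 3.2 (Any estimator bounds the drift).** For $1\le s\le n/2$, every such $f$, and every $k\ge0$,
$$\sqrt{S_{n,k}(P)}\le\frac{\sqrt{k\,s\,v(f)}}{n}+\rho(f)+C\sqrt{\frac{\log n}{n}} .$$

**Variance accumulates, while bias is paid once.** The estimator $f$ appears only in the analysis. We may give it any bias that is small compared with the final displacement, and then minimize its variance.

**Theorem 3.3 (Integer variance).** Fix $\kappa\in(0,1)$. For all sufficiently large $s$ and every $\mathcal M\in\mathfrak M$, there is a bounded symmetric $f:\mathcal Z^s\to\mathsf H$ with
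$$\rho(f)^2\le s^{\kappa-1},\qquad v(f)\le\frac{\lfloor b/\kappa\rfloor+o(1)}{s}.$$

When $b/\kappa$ is not an integer, this constant is optimal. A smaller one would, by Proposition 3.2, contradict Theorem 3.1 at some $\gamma$ slightly larger than $\kappa$.

**Why an integer appears.** Consider the chain that moves from a task to $s$ examples and then to a posterior draw. We perturb $\phi$ so that it becomes nearly a martingale along this chain. A stationary near-martingale that moves in $D+1$ directions at once needs more states than the class provides. Its increments must therefore lie close to a $D$-dimensional subspace, which may depend on the task. A Cramér–Rao-type inequality limits the contribution of each direction to $1/s$.

### 3.3 A sharp rate at every horizon

**Theorem 3.4 (Total-variation drift).** For all sufficiently large $n$, uniformly over $k\ge0$,
$$\sup R^*_{n,k}\asymp\sup R_{n,k}(P)\asymp r_{n,k}.$$

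**One information budget serves all scales.** A prompt carries $O(\log n)$ nats about its task. The hard family of Fu et al. spends this budget at one scale. Sustained drift uses information at each of the roughly $\log(k/n)$ scales it crosses, which leaves $\log n/\log(k/n)$ effective directions.

### 3.4 A pretrained DiT obeys the same laws

Let $\varepsilon(Q)=\mathbb E\,\mathrm{TV}(Q(\cdot\mid W_0),P(\cdot\mid W_0))$. Theorem 3.1 of Fu et al. gives a DiT $\widehat P$ with $\varepsilon(\widehat P)\lesssim\varepsilon$ with probability at least $1-\delta$ over pretraining. It assumes an empirical optimization gap $O(\varepsilon^2)$. The model size, number of episodes and number of sampling steps are polynomial in $(n,\varepsilon^{-1},\log\delta^{-1})$.

**Corollary 3.5 (Learned generators).** Every kernel $Q$ satisfies
$$|R_{n,k}(Q)-R_{n,k}(P)|\le(k+1)\varepsilon(Q),\qquad |S_{n,k}(Q)-S_{n,k}(P)|\le2k\varepsilon(Q)+4\sqrt{\varepsilon(Q)}.$$
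Consequently, the DiT with $\varepsilon=\delta=n^{-3}$, with risks averaged over pretraining, has the asymptotic bounds of Theorem 3.1 and, for $k\le n^2$, the rate of Theorem 3.4.

## 4 Conclusion and Discussion

We determined the worst-case drift of posterior-predictive generation with a sliding prompt, up to constants in TV and with the exact constant in Hellinger distance.

**Accurate pretraining does not prevent drift.** The loss occurs for the exact pretraining target, and no decoder of the final window undoes it. Our upper bounds hold, with the same proof, for every predetermined order of eviction. Discarding the oldest example attains them, so it is a worst such order in the minimax sense.

**Scope.** As in Fu et al., the hard model may depend on the sample sizes, here $n$ and $k$. When $b/\gamma$ is an integer, Theorem 3.1 only places the constant between two consecutive integers. We do not treat input–output prompts with externally supplied queries.

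## A From Bias and Variance to Drift

All task densities and their mixtures take values in $[\underline p,L]$. Hellinger and $L^2$ distances between them are therefore comparable. We write $\mathbb E_\theta=\mathbb E[\,\cdot\mid\Theta=\theta]$.

### A.1 Products of projections

The following is a vector form of Gao's bound. We include the short proof.

**Lemma A.1.** For orthogonal projections $E_1,\dots,E_k$ on a real Hilbert space,
$$\langle u,u-E_k\cdots E_1u\rangle\le2\sum_{i=1}^k\|u-E_iu\|^2 .$$

*Proof.* Call the left side $I$. Set $u_0=u$, $u_i=E_iu_{i-1}$ and $\delta_i=u_{i-1}-u_i$. By Pythagoras,
$$\sum_i\|\delta_i\|^2=\|u\|^2-\|u_k\|^2=2I-\|u-u_k\|^2\le2I .$$
Since $E_i\delta_i=0$, we have $I=\sum_i\langle u-E_iu,\delta_i\rangle$. Cauchy–Schwarz gives $I^2\le2I\sum_i\|u-E_iu\|^2$. ∎

### A.2 Proof of Proposition 3.2

For a genuine episode put $e_s=\mathbb E\|g_\Theta-p_{Z_{1:s}}\|^2$, which is nonincreasing in $s$. Fu et al. (Lemma H.3 and the proof of Theorem H.1) show that $\sum_{s=0}^n\mathbb E\,\mathrm{KL}(g_\Theta\|p_{Z_{1:s}})\lesssim\log(en)$. Since $h^2\le\mathrm{KL}$,
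$$\sum_{s=0}^ne_s\lesssim\log(en),\qquad e_n\lesssim\frac{\log(en)}n. \tag{1}$$

Let $N=n+1$, and let $\mathbb P_N$ be the exchangeable law of $N$ genuine examples. In the exact rollout, let $V_j$ consist of $Z_{j+1},\dots,Z_{j+N}$, with $Z_i$ stored in slot $i\bmod N$. Then $V_0\sim\mathbb P_N$. The state $V_j$ is obtained from $V_{j-1}$ by redrawing slot $j\bmod N$ from its conditional law under $\mathbb P_N$. Hence every $V_j$ has law $\mathbb P_N$, and every $W_j$ has the law of $W_0$.

The $j$th transition operator $E_j$ is conditional expectation given the other slots. It is an orthogonal projection on $L^2(\mathbb P_N;\mathsf H)$.

Let $U$ be the average of $f$ over all $s$-subsets of the slots. Given $\theta$, let $v_l(\theta)$ be the total variance of the order-$l$ terms in the Hoeffding decomposition of $f$. The order-$l$ terms of $U$ have total variance $v_l(\theta)\binom sl/\binom Nl$, and those involving a specified slot account for a fraction $l/N$ of it. Additional conditioning on the task can only reduce squared prediction error. Therefore
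$$\|U-E_jU\|_{L^2}^2\le\mathbb E\sum_{l=1}^s\frac lN\Bigl(\frac sN\Bigr)^lv_l(\Theta)\le\frac{s\,v(f)}{N^2},$$
where we used $lx^{l-1}\le1$ for $0\le x\le1/2$. Stationarity and Lemma A.1 give
$$\mathbb E\|U(V_k)-U(V_0)\|^2=2\langle U,U-E_k\cdots E_1U\rangle\le\frac{4ks\,v(f)}{n^2}. \tag{2}$$

Put $\pi_j=2\sqrt{p_{W_j}}$. The pair $(W_j,Z_{j+N})$ has the law of $N$ genuine examples. Comparing both $\pi_j$ and $U(V_j)$ with the task of such an episode, and using Jensen's inequality for $U$, yields
$$\|\pi_j-U(V_j)\|_{L^2}\le\rho(f)+C\sqrt{e_n}.$$
Also $\|\pi_0-\phi_\Theta\|_{L^2}\le C\sqrt{e_n}$. Since $2\sqrt{S_{n,k}(P)}=\|\pi_k-\phi_\Theta\|_{L^2}$, the triangle inequality through $U(V_k)$, $U(V_0)$ and $\pi_0$, together with (1) and (2), proves the claim. ∎

### A.3 Upper bounds in Theorems 3.1 and 3.4

*Theorem 3.1.* Let $D=\lfloor b/\gamma\rfloor$ and choose $\kappa\in(b/(D+1),\gamma)$, so that $\lfloor b/\kappa\rfloor=D$. Theorem 3.3 and Proposition 3.2, with $s=\lfloor n/2\rfloor$, give
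$$\sqrt{S_{n,k}(P)}\le\sqrt{(D+o(1))k}\,/n+O(n^{(\kappa-1)/2}).$$
The last term is $o(\sqrt k/n)$ because $\kappa<\gamma$. ∎

*Theorem 3.4.* The estimator $f=\mathbb E[\phi_\Theta\mid Z_{1:s}]$ has $v(f)\le\rho(f)^2\lesssim e_s$. Thus
$$R_{n,k}(P)^2\le S_{n,k}(P)\lesssim(1+ks/n^2)e_s+\log n/n .$$
For $k\le16n$, take $s=\lfloor n/2\rfloor$. For $16n<k\le n^2$, the sum of $1/s$ over the integers in $[n^2/k,n/2]$ is at least $\log(k/(4n))$. By (1), one of these integers satisfies $se_s\lesssim\log n/\log(k/n)$. It also satisfies $1\le ks/n^2$, which gives the bound. For $k>n^2$, we have $r_{n,k}\asymp1$. ∎

## B The Integer Variance Bound

### B.1 Near-martingales on few states have low rank

**Lemma B.1.** Let $\Theta,\Theta'$ have the same marginal law on a set of at most $K$ points, and let $F$ map this set into a Hilbert space. Put
$$TF(\theta)=\mathbb E_\theta F(\Theta'),\qquad\Delta=F(\Theta')-TF(\Theta),\qquad\tau=\mathbb E\|F(\Theta)-TF(\Theta)\|.$$
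For every integer $d\ge1$, there are subspaces $\mathsf L_\theta$ of dimension at most $d-1$ such that
$$\mathbb E\operatorname{dist}(\Delta,\mathsf L_\Theta)\le C_d\,(K^{1/d}\tau)^{1/(2d)}\,(\mathbb E\|\Delta\|)^{1-1/(2d)} .$$

*Proof.* We work in the finite-dimensional span of the values of $F$.

**A convex test function.** Let $x_1,\dots,x_{K'}\in\mathbb R^d$ be distinct, with $K'\le K$, and let $B$ be the open unit ball. By Brenier's (1991) theorem, there is a convex function $u$ on $B$ whose gradient pushes the uniform law on $B$ to the uniform law on these points. The function
$$\Gamma(x)=\sup_{y\in B}\{\langle x,y\rangle-u(y)\}$$
is finite, convex and 1-Lipschitz. If $\nabla u(y)=x_i$, then $y$ attains the supremum at $x_i$, so $y\in\partial\Gamma(x_i)$. Each compact set $\partial\Gamma(x_i)$ therefore has volume at least $\operatorname{vol}(B)/K$. It contains two points $y,y'$ with $|y-y'|\ge K^{-1/d}$, and for all $z$,
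$$\Gamma(x_i+z)-\Gamma(x_i)\ge\tfrac12\langle y+y',z\rangle+\tfrac12|\langle y-y',z\rangle| . \tag{3}$$

**A thin direction in each linear image.** Fix a linear map $G$ into $\mathbb R^d$, and construct $\Gamma$ for the distinct points among the $G\,TF(\theta)$. Define
$$\ell_\theta(G)=\min_{|e|=1}\mathbb E_\theta|\langle e,G\Delta\rangle| .$$
Use (3), then $\mathbb E_\theta\Delta=0$, then equality of the marginals:
$$\begin{aligned}
\tfrac12K^{-1/d}\,\mathbb E\ell_\Theta(G)&\le\mathbb E\bigl[\Gamma(GF(\Theta'))-\Gamma(G\,TF(\Theta))\bigr]\\
&=\mathbb E\bigl[\Gamma(GF(\Theta))-\Gamma(G\,TF(\Theta))\bigr]\le\mathbb E|G(F-TF)(\Theta)| .
\end{aligned}$$
Now let $G$ be a standard Gaussian matrix and put $\bar\ell_\theta=\mathbb E_G\ell_\theta(G)$. Then $\mathbb E\bar\ell_\Theta\le2\sqrt d\,K^{1/d}\tau$.

**From thin directions to subspaces.** Given $\theta$, let $\Delta_1,\dots,\Delta_d$ be independent copies of $\Delta$. Put $m_\theta=\mathbb E_\theta\|\Delta\|$ and $m_\theta(G)=\mathbb E_\theta|G\Delta|\ge\ell_\theta(G)$. Choose an orthonormal basis of $\mathbb R^d$ whose first vector attains $\ell_\theta(G)$. Expansion along the first row and Hadamard's inequality give
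$$\mathbb E_\theta|\det(G\Delta_1,\dots,G\Delta_d)|\le d\,\ell_\theta(G)\,m_\theta(G)^{d-1}\le d\,\ell_\theta(G)^{1/2}m_\theta(G)^{d-1/2}.$$
By Cauchy–Schwarz and Minkowski's inequality, the average of the right side over $G$ is at most $C_d\bar\ell_\theta^{1/2}m_\theta^{d-1/2}$. By Gram–Schmidt, the average of the left side equals
$$c_d\,\mathbb E_\theta\prod_{i=1}^d\operatorname{dist}\bigl(\Delta_i,\operatorname{span}(\Delta_1,\dots,\Delta_{i-1})\bigr),\qquad c_d>0.$$
Let $\mathsf L_\theta$ minimize $\mathbb E_\theta\operatorname{dist}(\Delta,\mathsf L)$ among subspaces of dimension at most $d-1$, and call the minimum $t_\theta$. Integrating out $\Delta_d,\dots,\Delta_1$ in turn shows that the last display is at least $c_dt_\theta^d$. Hence $t_\theta\le C_d\bar\ell_\theta^{1/(2d)}m_\theta^{1-1/(2d)}$. Hölder's inequality over $\Theta$ completes the proof. ∎

### B.2 Proof of Theorem 3.3

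Put $D=\lfloor b/\kappa\rfloor$ and $d=D+1$. Since $b/d<\kappa$, we can choose $\eta>0$ and $\kappa'$ with $b(1+2\eta)/d<\kappa'<\kappa$. Set
$$\delta=s^{-1/2-\eta},\qquad\lambda=s^{-\kappa'},\qquad\sigma^2=\frac{\log s}{s}.$$
Round each $\theta$ to a grid point $\hat\theta$ with $\|g_\theta-g_{\hat\theta}\|_\infty\le\delta$. This requires $K\lesssim\delta^{-b}$ grid points, so
$$K^{1/d}\sqrt\lambda\lesssim s^{-c}\quad\text{for some }c>0. \tag{4}$$
In Steps 1–4 the prior is the law of $\hat\Theta$. Step 5 returns to the original prior.

**Step 1: posterior moments.** Let $W=Z_{1:s}$ be genuine. Let $\Theta'$ be a posterior draw, conditionally independent of $\Theta$ given $W$. If $a_\theta(w)$ denotes prior mass times likelihood, then
$$\Pr(\Theta=\theta,\Theta'=\theta')=\int\frac{a_\theta a_{\theta'}}{\sum_\vartheta a_\vartheta}\le\int\sqrt{a_\theta a_{\theta'}}\le e^{-sh^2(g_\theta,g_{\theta'})/2}.$$
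Thus $\Pr(h(g_\Theta,g_{\Theta'})>x)\le K^2e^{-sx^2/2}$. Put $\zeta=\phi_{\Theta'}-\mathbb E[\phi_\Theta\mid W]$. Integrating the tail bound and applying conditional Jensen gives, for each fixed $q\ge1$,
$$\mathbb E\|\zeta\|^q+\mathbb E\|g_\Theta-p_W\|^q\lesssim\sigma^q . \tag{5}$$

A difference $w$ of two densities in the Hölder ball is $(\beta\wedge1)$-Hölder with bounded norm. Hence $|w|\ge\|w\|_\infty/2$ on a set of volume at least $c\|w\|_\infty^{d_z/(\beta\wedge1)}$. It follows that $\|w\|_\infty\lesssim\|w\|^\alpha$ for a fixed $\alpha>0$. By (5),
$$\mathbb E\int(g_\Theta-p_W)^4\lesssim\sigma^{2+2\alpha}=o(1/s). \tag{6}$$

**Step 2: the estimator.** Let $T$ be the transition operator from $\Theta$ to $\Theta'$. Define
$$F=\sum_{j\ge0}\frac{\lambda\,T^j\phi}{(1+\lambda)^{j+1}},\qquad f(W)=\mathbb E[F(\Theta)\mid W],\qquad\xi=F(\Theta')-f(W),\qquad V=\mathbb E\|\xi\|^2 .$$
Both $F$ and $f$ have norm at most 2, the estimator $f$ is symmetric, and $F-TF=\lambda(\phi-F)$.

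The pairs $(\Theta,W)$ and $(\Theta',W)$ have the same law. Hence $\mathbb E\langle F-TF,\phi\rangle(\Theta)=\mathbb E\langle\xi,\zeta\rangle$ and $\mathbb E\langle F-TF,F\rangle(\Theta)=V$. Subtracting gives
$$V+\lambda\,\mathbb E\|\phi_\Theta-F(\Theta)\|^2=\mathbb E\langle\xi,\zeta\rangle . \tag{7}$$
By (5), the right side is at most $C\sigma\sqrt V$. Consequently,
$$V\lesssim\sigma^2,\qquad\mathbb E\|f-\phi_\Theta\|^2\lesssim\sigma^2/\lambda,\qquad\mathbb E\|(F-TF)(\Theta)\|^2\lesssim\lambda\sigma^2 . \tag{8}$$

**Step 3: reduction to $D$ directions.** In Lemma B.1 we have $\tau\lesssim\sqrt\lambda\,\sigma$ and $\mathbb E\|\Delta\|^2\le\mathbb E\|F(\Theta')-F(\Theta)\|^2=2V$. Let $\mathsf P_\theta$ be the orthogonal projection onto $\mathsf L_\theta$, and put $X=\|\xi-\mathsf P_\Theta\xi\|$. Since $\xi=\Delta-\mathbb E[\Delta\mid\Theta,W]$, the lemma and (4) give
$$\mathbb EX\le2\,\mathbb E\operatorname{dist}(\Delta,\mathsf L_\Theta)\lesssim s^{-c/(2d)}\sigma .$$
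By Hölder's inequality, (5) and (8),
$$\mathbb E[X\|\zeta\|]\le(\mathbb EX)^{1/2}(\mathbb EX^2)^{1/4}(\mathbb E\|\zeta\|^4)^{1/4}\lesssim s^{-c/(4d)}\sigma^2=o(1/s).$$

Define $\mathsf C_\theta=\mathbb E_\theta[\xi\otimes\zeta]$. We identify it with the function $z\mapsto\mathbb E_\theta[\xi\,\zeta(z)]$, whose $L^2(\mathcal Z;\mathsf H)$ norm is its Hilbert–Schmidt norm. Since $\|\mathsf P_\theta\|_{\rm HS}\le\sqrt D$, (7) yields
$$V\le\mathbb E\langle\mathsf P_\Theta\xi,\zeta\rangle+o(1/s)\le\sqrt D\,\mathbb E\|\mathsf C_\Theta\|_{\rm HS}+o(1/s). \tag{9}$$

**Step 4: the effect of one more example.** Let $f^+(W,z)$ be the posterior mean of $F(\Theta)$ after an additional example $z$. Bayes' rule and $\mathbb E[\xi\mid W]=0$ give
$$f^+(W,z)-f(W)=\mathbb E\Bigl[\xi\,\frac{g_{\Theta'}(z)-p_W(z)}{p_W(z)}\Bigm|W\Bigr].$$
The first Hoeffding component of $f^+$ under $\theta$ is $A_\theta(z)=\mathbb E_\theta f^+(W,z)-\mathbb E_\theta f^+(W,Z_{s+1})$. It therefore satisfies $\sqrt{g_\theta(z)}\,A_\theta(z)=\mathbb E_\theta[\xi\,\omega(z)]$, where
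$$\omega=\sqrt{g_\Theta}\left(\frac{g_{\Theta'}-p_W}{p_W}-\int\frac{(g_\Theta-p_W)(g_{\Theta'}-p_W)}{p_W}\right).$$
The function $f^+$ is symmetric in its $s+1$ arguments. Orthogonality of the Hoeffding components gives
$$(s+1)\,\mathbb E\int\|A_\Theta(z)\|^2g_\Theta(z)\,dz\le\mathbb E\|f^+-F(\Theta)\|^2\le V. \tag{10}$$

Since $\mathbb E[\xi\mid\Theta,W]=0$, we may replace $\zeta$ by $\omega_0=2\sqrt{g_{\Theta'}}-2\sqrt{p_W}$ in the definition of $\mathsf C_\theta$. Put $u=|g_\Theta-p_W|+|g_{\Theta'}-p_W|$. Taylor expansion on $[\underline p,L]$ shows that both $\omega$ and $\omega_0$ equal
$$\frac{g_{\Theta'}-p_W}{\sqrt{p_W}}+O\Bigl(u^2+\int u^2\Bigr).$$
Thus $\mathbb E\|\omega-\omega_0\|^2=o(1/s)$ by (6). Together with (10) and Cauchy–Schwarz, this gives
$$\mathbb E\|\mathsf C_\Theta\|_{\rm HS}\le\sqrt{V/s}+\mathbb E\bigl[\|\xi\|\,\|\omega-\omega_0\|\bigr]\le(1+o(1))\sqrt{V/s}.$$
Substitution into (9) yields $sV\le(1+o(1))\sqrt{D\,sV}+o(1)$, and hence
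$$sV\le D+o(1). \tag{11}$$

**Step 5: removing the rounding.** Under $g_\theta$, the variables $\log(g_\theta/g_{\hat\theta})(Z_i)$ have absolute value at most $\delta/\underline p$ and mean at most $\delta^2/\underline p$. By Hoeffding's inequality, for large $s$ their sum exceeds $s^{-\eta/2}$ with probability at most $e^{-cs^\eta}$. Every function $0\le Y(W)\le16$ therefore satisfies
$$\mathbb E_\theta Y\le e^{s^{-\eta/2}}\,\mathbb E_{\hat\theta}Y+16e^{-cs^\eta}.$$
Take $Y=\|f-F(\hat\theta)\|^2$, whose mean bounds the variance of $f$ under $\theta$. Averaging over $\Pi$ and using (11) gives $v(f)\le(D+o(1))/s$.

Next take $Y=\|f-\phi_{\hat\theta}\|^2$. By (8) and $\|\phi_\theta-\phi_{\hat\theta}\|\lesssim\delta$, we obtain $\rho(f)^2\lesssim s^{\kappa'-1}\log s=o(s^{\kappa-1})$. ∎

## C Lower Bounds via Lattices of Tasks

### C.1 An exponential family with a lattice prior

Fix $\psi\in C_c^\infty((0,1))$ with $\int\psi=0$ and $\int\psi^2=1$. For an integer $D\ge1$, the functions
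$$\psi_j(z)=\sqrt D\,\psi(Dz_1-j+1),\qquad1\le j\le D,$$
are orthonormal, have integral zero, and have disjoint supports. For $x\in\mathbb R^D$, let $q_x$ be the density proportional to $\exp(\sum_jx_j\psi_j)$, and put $\mu_j(x)=\int\psi_jq_x$.

Choose a mesh $\nu$ and a range $a$ with $\nu\le n^{-1/2}\le a$, and put $\iota=aD^{\lceil\beta\rceil+1/2}$. When $\iota$ is below a small constant, differentiation gives, for $x,y\in[-2a,2a]^D$,
$$\|q_x-1\|_{C^\beta}\lesssim\iota,\qquad\|q_x-q_y\|_\infty\lesssim\sqrt D\,|x-y|_\infty . \tag{12}$$
We always take $\iota$ small enough that these densities satisfy the spatial conditions of Assumption 3.1 and are at most 2.

Fix a smooth $w\ge0$ supported in $[-1,1]$ with $w\ge1$ on $[-1/2,1/2]$. The task is $q_X$, where the coordinates of $X$ are independent on $\nu\mathbb Z$ with masses proportional to $w(\cdot/a)$. Section C.3 places this model in $\mathfrak M$.

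For a prompt $W$, let $\bar\psi_j(W)$ be the sample mean of $\psi_j$, and let $u_j(W)=\int\psi_jp_W$ be its predictive mean.

**Lemma C.1.** For every fixed integer $m\ge2$ and a genuine prompt $W$ of length $n\ge2$,
$$\mathbb E|\bar\psi_j(W)-u_j(W)|\lesssim_m\frac1{na}+\frac{(\nu\sqrt n)^m}{\sqrt n}.$$

*Proof.* Let $\chi(W)$ be the sign of $\bar\psi_j-u_j$, and put $\Phi(x)=\mathbb E[\chi(W)\mid X=x]$, defined for all $x$ by sampling from $q_x$. Differentiating the likelihood and using $u_j(W)=\mathbb E[\mu_j(X)\mid W]$ gives
$$\mathbb E\,\partial_j\Phi(X)=n\,\mathbb E[\chi\,(\bar\psi_j-\mu_j(X))]=n\,\mathbb E|\bar\psi_j-u_j| .$$

Fix the other coordinates and regard $\Phi$ as a function of $x_j$. For $|x_j|\le2a$ and $|y|\le n^{-1/2}$, we have $|\int e^{iy\psi_j}q_x|\ge1-y^2$. Thus $\Phi$ extends holomorphically to $x_j+iy$, with modulus at most $(1-1/n)^{-n}\le4$. Cauchy's estimate gives $|\Phi^{(l)}|\le4\,l!\,n^{l/2}$ on $[-a,a]$.

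Let $G=w(\cdot/a)\Phi$. Since $1/a\le\sqrt n$, we have $|G^{(m+1)}|\lesssim_m n^{(m+1)/2}$. Poisson summation and $\int G'=0$ give
$$\Bigl|\nu\sum_{x\in\nu\mathbb Z}G'(x)\Bigr|\lesssim_m\nu^m\int|G^{(m+1)}|\lesssim_m a\sqrt n\,(\nu\sqrt n)^m .$$
Moreover, $\nu\sum_xa^{-1}|w'(x/a)\Phi(x)|\lesssim1$ and $\nu\sum_xw(x/a)\gtrsim a$. By the product rule,
$$|\mathbb E\,\partial_j\Phi(X)|\lesssim_m a^{-1}+\sqrt n\,(\nu\sqrt n)^m. \qquad ∎$$

### C.2 Running the rollout backwards

**Lemma C.2.** Fix $m\ge2$, suppose $k\ge D$, and put
$$\epsilon=\sqrt{n/k}+\frac{\sqrt k}{na}+\sqrt{k/n}\,(\nu\sqrt n)^m .$$

1. If $\iota+\epsilon$ is below a sufficiently small constant, then $R^*_{n,k}\gtrsim\sqrt{Dk}/n$.
2. If $n\to\infty$ and $\iota+\epsilon\to0$, then $S^*_{n,k}\ge(1-o(1))Dk/n^2$.

*Proof.* Let $p^{(l)}$ be the symmetric joint density of $l$ genuine examples. In the exact rollout, $(Z_1,\dots,Z_{n+k})$ has density
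$$\prod_{i=0}^{k-1}p^{(n+1)}(z_{i+1},\dots,z_{i+n+1})\Big/\prod_{i=1}^{k-1}p^{(n)}(z_{i+1},\dots,z_{i+n}).$$
This is invariant under reversing the sequence. Hence, for $1\le i\le k$, the conditional density of $Z_i$ given $Z_{i+1},\dots,Z_{n+k}$ is $p_{W_i}$.

Fix $j$ and define a weighted mean of the window $W_i$:
$$A_i=\frac2{n(n+1)}\sum_{l=1}^n(n+1-l)\,\psi_j(Z_{i+l}).$$
Direct subtraction gives $A_{i-1}-A_i=\frac2{n+1}\{\psi_j(Z_i)-\bar\psi_j(W_i)\}$. Summing over $i$, we can write
$$\mu_j(X)-A_k=\frac{2\sqrt k}{n+1}(M+Y),\qquad M=\frac1{\sqrt k}\sum_{i=1}^k\{\psi_j(Z_i)-u_j(W_i)\}, \tag{13}$$
where
$$Y=\frac{n+1}{2\sqrt k}(\mu_j(X)-A_0)+\frac1{\sqrt k}\sum_{i=1}^k(u_j-\bar\psi_j)(W_i).$$
The initial examples are i.i.d. given $X$, so $\mathbb E|\mu_j(X)-A_0|\lesssim n^{-1/2}$. Stationarity and Lemma C.1 then give $\mathbb E|Y|\lesssim\epsilon$.

Taken in the order $i=k,\dots,1$, the terms in braces in (13) are martingale differences given $W_k$. They are bounded by $C\sqrt D$, and by (12) their conditional variances are $1+O(\iota)$. With the Burkholder–Rosenthal inequality,
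$$\mathbb E[M\mid W_k]=0,\qquad\mathbb E[M^2\mid W_k]=1+O(\iota),\qquad\mathbb E[M^4\mid W_k]\lesssim1+D/k\lesssim1 .$$

*Part 1.* Hölder's inequality gives $\mathbb E|M|\gtrsim1$. For any bounded function $c(W_k)$, conditional centering gives $\mathbb E|M-c|\ge\frac12\mathbb E|M|$. Hence $\mathbb E|M+Y-c|\gtrsim1$ when $\epsilon$ is small. By (13), every decoder $Q=Q(\cdot\mid W_k)$ satisfies
$$\mathbb E\Bigl|\mu_j(X)-\int\psi_j\,dQ\Bigr|\gtrsim\sqrt k/n\qquad\text{for each }j.$$
Disjointness of the supports gives
$$\sum_j\Bigl|\mu_j(X)-\int\psi_j\,dQ\Bigr|\le2\sqrt D\,\|\psi\|_\infty\mathrm{TV}(Q,q_X),$$
and Part 1 follows.

*Part 2.* Clip $M$ to $[-B,B]$, subtract the conditional mean given $W_k$, and call the result $\widetilde M$. Then $\mathbb E\widetilde M^2\le\mathbb EM^2$, and for any bounded $c(W_k)$,
$$\mathbb E[(M+Y-c)\widetilde M]\ge\mathbb EM^2-CB^{-2}-2B\,\mathbb E|Y| .$$
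With $B=\epsilon^{-1/3}$, Cauchy–Schwarz gives $\mathbb E(M+Y-c)^2\ge1-o(1)$. Therefore
$$\mathbb E\operatorname{Var}(\mu_j(X)\mid W_k)\ge(4-o(1))k/n^2 .$$

Let $X'$ be a conditionally independent copy of $X$ given $W_k$. Conditional means minimize squared error in $\mathsf H$, and a singular part of a decoder only adds to $h^2$. Thus $S^*_{n,k}\ge\frac12\mathbb Eh^2(q_X,q_{X'})$. Bessel's inequality and (12) give
$$\sum_j(\mu_j(x)-\mu_j(y))^2\le\|q_x-q_y\|^2\le(4+O(\iota))\,h^2(q_x,q_y).$$
Hence $S^*_{n,k}\ge(4+o(1))^{-1}\sum_j\mathbb E\operatorname{Var}(\mu_j(X)\mid W_k)$, which proves Part 2. ∎

### C.3 Placing the lattice in the latent cube

It suffices to find a map $x:[0,1]^{d_\theta}\to[-a,a]^D$ whose image contains the support of $X$ and whose $\beta_\theta$-Hölder constant, multiplied by $\sqrt D$, is sufficiently small. We then set $g_\theta=q_{x(\theta)}$ and put the mass of each lattice point on one of its preimages. By (12), this model belongs to $\mathfrak M$.

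The following is a standard Cantor-type coding.

**Lemma C.3.** Fix $D$ and $\alpha>D/b$. For every integer $J\ge2$, there is a map $[0,1]^{d_\theta}\to[0,J-1]^D$ whose image contains $\{0,\dots,J-1\}^D$ and whose $\beta_\theta$-Hölder constant is $O(J+J^\alpha)$.

*Proof.* Choose an integer $q\ge2$ so large that $q'=\lceil q^{D/d_\theta}\rceil$ satisfies $(2q')^{\beta_\theta}\le q^\alpha$. Fix an injection $I:\{0,\dots,q-1\}^D\to\{0,\dots,q'-1\}^{d_\theta}$. Let $\ell$ be the least integer with $q^\ell\ge J$. To a grid point with digit expansion $y=\sum_{i=1}^\ell y_iq^{\ell-i}$, assign
$$\theta(y)=\sum_{i=1}^\ell2I(y_i)(2q')^{-i}\in[0,1]^{d_\theta}.$$
If $y$ and $y'$ first differ at digit $i$, then $|y-y'|_\infty\le q^{\ell-i+1}$ and $|\theta(y)-\theta(y')|_\infty\ge(2q')^{-i}$. The map $\theta(y)\mapsto y$ therefore has Hölder constant at most
$$\max_{1\le i\le\ell}q^{\ell-i+1+\alpha i}\lesssim J+J^\alpha .$$
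Extend each coordinate by McShane's formula and clip it to $[0,J-1]$. Neither operation increases the constant. ∎

*Proof of the lower bound in Theorem 3.1.* Let $D=\lceil b/\gamma\rceil-1$. We may assume $D\ge1$. Choose $\alpha\in(D/b,1/\gamma)$, then $\eta>0$ with $\alpha(\gamma/2+\eta)<1/2$, and then an integer $m\ge2$ with $m\eta>1$. Set
$$a=\frac{\sqrt k}{n}\min\{\log n,(n^2/k)^{1/4}\},\qquad\nu=n^{-1/2-\eta}.$$
Then $\iota\to0$ and $\epsilon\to0$. The set $\nu\mathbb Z\cap[-a,a]$ has $J\le3a/\nu=n^{\gamma/2+\eta+o(1)}$ points. After scaling by $\nu$ and translating, Lemma C.3 gives a parameterization with Hölder constant $O(a+\nu J^\alpha)=o(1)$. The model therefore lies in $\mathfrak M$ for large $n$, and Part 2 of Lemma C.2 applies. ∎

*Proof of the lower bound in Theorem 3.4.* Put $t=k/n$, and suppose first that $C_0\le t\le n/C_0$. Take
$$a=C_1\sqrt k/n,\qquad\nu=(nt)^{-1/2},\qquad m=2 .$$
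Then $\epsilon=C_1^{-1}+2t^{-1/2}$. Fix $C_1$ large, and then $C_0\ge3C_1$ large. Each coordinate has at most $3C_1t\le t^2$ lattice points.

If $t\le n^{1/16}$, let $D=\lfloor\log n/(8\log t)\rfloor$. The lattice has at most $n^{1/4}$ points. Assign them to equally spaced values of $\theta_1$ and interpolate linearly. The Hölder constant is $O(an^{1/4})$. Since $a\lesssim n^{-15/32}$ and $D\le\log n$, both $\sqrt D\,an^{1/4}$ and $\iota$ tend to zero uniformly.

If $t>n^{1/16}$, let $D=1$ and $x(\theta)=a(2\theta_1-1)$. Here $a\le C_1/\sqrt{C_0}$ is as small as required.

In both cases the model belongs to $\mathfrak M$ and $D\asymp\log n/\log t$. Part 1 of Lemma C.2 gives $R^*_{n,k}\gtrsim r_{n,k}$.

Finally, $R^*_{n,k}$ is nondecreasing in $k$. Indeed, a decoder can simulate further rollout steps, and averaging over that simulation cannot increase TV loss. This covers $k>n^2/C_0$, where $r_{n,k}\asymp1$. It also covers $k<C_0n$, because Theorem 3.2 of Fu et al. gives $\sup R^*_{n,0}\gtrsim\sqrt{\log n/n}$ for all sufficiently large $n$. ∎

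## D Transfer to Learned Generators

*Proof of Corollary 3.5.* Start the exact rollout and the $Q$-rollout from the same $(\Theta,W_0)$, and couple their outputs maximally as long as they agree. Every exact window has the law of $W_0$. The probability of a disagreement within $k$ steps is therefore at most $k\varepsilon(Q)$. The TV and squared Hellinger losses are bounded by 1 and 2, respectively.

At a common window, replacing $P$ by $Q$ changes the TV loss by at most $\mathrm{TV}(P,Q)$. It changes the squared Hellinger loss by at most $2\sqrt2\,h(P,Q)\le4\sqrt{\mathrm{TV}(P,Q)}$. Taking expectations proves both inequalities.

For the stated DiT, $\mathbb E\,\varepsilon(\widehat P)\lesssim n^{-3}$. The TV difference is then $O(1/n)=o(r_{n,k})$ for $k\le n^2$. The Hellinger difference is $O(kn^{-3}+n^{-3/2})=o(k/n^2)$ for $k\ge n$. ∎
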